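\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\title{\bf What irrelevant covariates cost CausalEGM:\\
an information bottleneck limit and a threshold for collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CausalEGM estimates causal effects by adjusting for a low-dimensional code that is trained to predict the treatment, predict the outcome and reconstruct the covariates. We ask what this objective learns when $p$ independent $N(0,\sigma^2)$ covariates are added to the data. Such covariates do not affect identification, and the model has a latent block available for them. We determine the limit of the population minimizers as $p\to\infty$, for any fixed latent dimension, when the prediction heads and the coordinates of the decoder range over a fixed bounded Lipschitz class. The answer depends on the bound $\Lambda_p$ on the partial derivatives of the encoder. If $\Lambda_p\gg\log p$, the deterministic autoencoder becomes an information bottleneck: it pays exactly $2\sigma^2$ for each nat that the code holds about the real covariates. If $\Lambda_p\ll\log p$ and the real covariates have a positive continuous density, the code forgets them, and the estimated dose-response function converges to the unadjusted regression. In a linear Gaussian example with unit variances, even an unrestricted encoder leaves $57\%$ of the confounding bias. The main step is an expansion, with error $o(1)$, of the best reconstruction of the noise under an arbitrary continuous reward on the latent space.
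\end{abstract}

\section{Introduction}

An observational study identifies a causal effect by adjustment only if the recorded covariates account for the confounding. Since the confounders are rarely known in advance, analysts record many covariates, and most of them may be unrelated to the treatment and the outcome. For ordinary covariate adjustment this is a matter of efficiency. A column of independent noise makes estimation harder, but it does not change the quantity being estimated.

CausalEGM \citep{liu2022} was designed for data with many covariates. An encoder maps the covariates $V$ to a code $Z=(Z_0,Z_1,Z_2,Z_3)$. The outcome is predicted from the treatment and $(Z_0,Z_1)$, the treatment is predicted from $(Z_0,Z_2)$, and $V$ is reconstructed from all of $Z$. The block $Z_3$ enters only the reconstruction. One might therefore expect irrelevant covariates to be stored in $Z_3$, or ignored, while $Z_0$ keeps the confounders. This leads to the question of this article: \emph{what does the CausalEGM objective converge to when more and more columns of pure noise are appended to the covariates?}

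The noise competes for every coordinate of the code, including $Z_0$. A decoder with $p$ Lipschitz outputs can place about $p^{q/2}$ nearly orthogonal codewords on a $q$-dimensional latent cube. The encoder lowers the reconstruction error by choosing the codeword that best matches the noise. A code that must also describe the confounder is confined to part of the cube, so it chooses among fewer codewords. Under the conditions of Section~\ref{sec:method}, we turn this picture into three results.

\begin{enumerate}[1)]
\item If the encoder may have slopes much larger than $\log p$, the risk converges, after centering, to the risk of a \emph{stochastic} encoder of the real covariates $U$, plus $2\sigma^2I(U;Z)$, plus a term that involves only the law of $Z$ (Theorem~\ref{thm:ib}). The coefficient does not depend on the Lipschitz class or on the size of $Z_3$. The limiting $Z_0$ is never a balancing score, unless the treatment is independent of $U$.
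\item If the slopes are much smaller than $\log p$, and in particular if they are bounded, the code becomes independent of $U$ (Theorem~\ref{thm:collapse}). CausalEGM then makes no adjustment at all, however small $\sigma$ is.
\item In a linear Gaussian model the first limit can be solved, and it gives an explicit bias (Theorem~\ref{thm:example}).
\end{enumerate}

\subsection{Related works}

\citet{liu2022} bound the error of the fitted treatment and outcome models by $2\delta$. Here $\delta$ is the loss in reconstruction caused by keeping the true causal features in the code, and it is assumed to be small. In our setting this loss grows at least like $\log p$ (Proposition~\ref{prop:delta}), so their bound does not describe the minimizer.

It is known that a learned representation can lose confounders. \citet{melnychuk2024} formalize the resulting bias and bound it for a given representation. The work closest to our question is \citet{rissanen2021}, on the causal effect variational autoencoder. In one of their experiments an irrelevant variable of high variance takes over a one-dimensional latent space, and a second latent dimension repairs the estimate. They also prove that duplicated proxies can drive the objective toward a wrong effect. \citet{khan2024} study irrelevant variables experimentally and give them a separate embedding with a reconstruction loss. Our results identify which representation the CausalEGM objective selects, for a general data distribution, and show that no fixed number of spare latent dimensions repairs it.

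The information bottleneck \citep{tishby1999,chechik2005,alemi2017} is normally imposed through a stochastic encoder and an explicit penalty. \citet{ghosh2020} and \citet{kumar2020} replace variational objectives by deterministic regularized ones, and \citet{ghose2020} argue heuristically that reconstruction favors codes of high entropy. Here the encoder is deterministic and the objective has no information term. Both the randomness and the penalty arise in the limit.

Our proofs borrow several ideas. Sampling by maximizing a Gumbel-perturbed score is the mechanism of \citet{maddison2014} and \citet{li2018}. The exponential moment of a Gaussian maximum that we use is the Wills functional \citep{vitale1996,mourtada2023}, and our resampling of decoder coordinates is a form of Maurey's empirical method. We also need a correlation inequality for convex sets that are not symmetric. It comes from the work of \citet{royen2014}, \citet{nakamura2025} and \citet{mulgund2026}; see Section~\ref{sec:background}.

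\section{Method}\label{sec:method}

\subsection{Problem formulation}

Let $X\in\R$ be the treatment, $Y\in\R$ the outcome and $U\in\R^d$ the real covariates. Their joint law is fixed and has finite second moments. The treatment may be binary or continuous. The analyst observes a longer covariate vector and does not know which of its entries are real.

\begin{assumption}\label{as:noise}
(\textbf{irrelevant covariates}) $V=(U,\sigma W)$, where $\sigma>0$ is fixed and $W\sim N(0,I_p)$ is independent of $(U,X,Y)$.
\end{assumption}

The simulation called ``Sun'' in \citet{liu2022} has this form, with $d=6$, $p=194$ and $\sigma=1$. Adjusting for $V$ and adjusting for $U$ give the same dose-response function.

\subsection{The encoding generative model and its risk}

Fix $b>0$ and the dimensions of the four latent blocks, with $\dim Z_0\ge1$ and total dimension $q$. The code $Z=e(V)$ takes values in $\Z=[-b,b]^q$. The population risk of \citet{liu2022} is
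\begin{equation}\label{eq:risk}
R_p=\E\{Y-f(X,Z_0,Z_1)\}^2+\E\{X-h(Z_0,Z_2)\}^2+D(P_Z)+\E\|V-g(Z)\|_2^2,
\end{equation}
where $D$ measures how far the law of $Z$ is from $N(0,I_q)$. Their analysis lets the networks grow inside a uniformly bounded and equicontinuous class, which they obtain from gradient constraints. Because $p$ varies here, we must say how those constraints depend on the dimension. We impose them coordinate by coordinate and put no limit on width or depth. Write $\mathscr F_K$ for the real functions, on the relevant domain, that are $K$-Lipschitz and bounded by $K$ in absolute value.

\begin{assumption}\label{as:class}
(\textbf{bounded gradients}) The risk is minimized over all $(f,h,e,g)$ such that $f$, $h$ and each coordinate of $g$ lie in $\mathscr F_K$, and each coordinate of $e:\R^{d+p}\to\Z$ satisfies $|e_k(v)-e_k(v')|\le\Lambda_p\|v-v'\|_1$. Here $K>0$ is fixed and $1\le\Lambda_p\le\infty$.
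\end{assumption}

Thus $\Lambda_p$ bounds the partial derivatives of the encoder, and $\Lambda_p=\infty$ allows every measurable encoder.

\begin{assumption}\label{as:D}
(\textbf{distribution matching}) $D$ is bounded on the laws on $\Z$, and $D(P_n)\to D(P)$ whenever $P_n\to P$ weakly and $P$ has a density.
\end{assumption}

This holds for any multiple of the Wasserstein distance to $N(0,I_q)$. It also holds for the pseudo-distance of \citet{liu2022} taken over the decision regions of a fixed leaky-ReLU architecture. Each such region is a disjoint union of boundedly many convex sets, and weak convergence to a law with a density is uniform over convex sets \citep{rao1962}.

A sequence $(f_p,h_p,e_p,g_p)$ is \emph{nearly optimal} if its risk is $\inf R_p+o(1)$. Its estimate of the dose-response function is $\hat\mu_p(x)=\E f_p(x,Z_0,Z_1)$, where $Z=e_p(V)$.

\subsection{The bottleneck objective}

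Let $g_U$ be the first $d$ coordinates of $g$, and put $\theta=(f,h,g_U)$. The set $\Theta$ of these triples is compact under locally uniform convergence. Let $\Pi$ be the set of laws of $(U,Z)$ on $\R^d\times\Z$ with first marginal $P_U$. It is compact under weak convergence. Let $\Pi_0\subset\Pi$ consist of the product laws. None of these sets depends on $p$.

Given $\pi\in\Pi$, draw $Z$ from $\pi(\cdot\mid U)$, conditionally independently of $(X,Y)$, and set
\begin{align}
S(\theta,\pi)&=\E\{Y-f(X,Z_0,Z_1)\}^2+\E\{X-h(Z_0,Z_2)\}^2+D(\pi_Z)+\E\|U-g_U(Z)\|_2^2,\nonumber\\
J(\theta,\pi)&=S(\theta,\pi)+2\sigma^2\big\{I(U;Z)+\KL(\pi_Z\,\|\,\nu)\big\}.\label{eq:J}
\end{align}
Here $\pi_Z$ is the law of $Z$, $\nu$ is the uniform law on $\Z$, and logarithms are natural. The term in braces in \eqref{eq:J} equals $\KL(\pi\,\|\,P_U\otimes\nu)$. The function $S$ is bounded. Every $(f,h,e,g)$ determines a pair $(\theta,\pi)$, in which $\pi$ is the law of $(U,e(V))$.

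\section{Theoretical Analysis}

Section~\ref{sec:background} collects Gaussian inequalities, and Section~\ref{sec:noise} computes the gain from reconstructing the noise. Sections~\ref{sec:ib} and~\ref{sec:collapse} give the two limits. Section~\ref{sec:consistency} relates them to consistency. Assumptions~\ref{as:noise}--\ref{as:D} are in force throughout, and all proofs are in Appendix~\ref{app:proofs}.

\subsection{Gaussian background}\label{sec:background}

Let $\gamma$ be the law of $W$ and $\Phi$ the standard normal distribution function. Besides Gaussian concentration and the Sudakov--Fernique inequality, we use three facts.
\begin{enumerate}[(F1)]
\item If $F:\R^p\to\R$ is convex, then $t\mapsto\Phi^{-1}(\Prob\{F(W)\le t\})$ is concave \citep{ehrhard1983}. In particular, the distribution function of $F(W)$ is log-concave.
\item If two Gaussian vectors in $\R^n$ have equal means, and their covariances differ entrywise by at most $s$, then their expected maxima differ by at most $2\sqrt{s\log n}$ \citep{chatterjee2005}.
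\item If $F_1,\dots,F_m$ are even and log-concave, then $\int\prod_iF_i\,d\gamma\ge\prod_i\int F_i\,d\gamma$ \citep{royen2014}.
\end{enumerate}

\begin{lemma}\label{lem:gci}
Let $A_1,\dots,A_m\subset\R^p$ be closed convex sets with $\gamma(A_i)\ge\Phi(u_i)$ and $u_i\ge2$. Then
\[
\gamma(A_1\cap\dots\cap A_m)\ge\prod_{i=1}^m\{\Phi(u_i)-2\Phi'(u_i)^2\}.
\]
\end{lemma}

The correction is negligible for sets of large measure, because $\Phi'(u)^2=o(1-\Phi(u))$. We claim no novelty for this lemma. It combines the centered inequality of \citet{nakamura2025} with exponential tilting, as \citet{mulgund2026} does for half-spaces; a general tilted inequality appears in \citet{tilted2026}. For completeness we derive it from (F3).

\subsection{The gain from reconstructing the noise}\label{sec:noise}

Write $g=(g_U,\sigma r)$. Then $r$ belongs to the class $\mathscr G_p$ of maps $\Z\to\R^p$ with coordinates in $\mathscr F_L$, where $L=K/\sigma$. For continuous $\phi:\Z\to\R$, define
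\[
G_r(z)=\langle W,r(z)\rangle-\tfrac12\|r(z)\|_2^2,\qquad
\Psi_r(\phi)=\E\max_{z\in\Z}\{G_r(z)+\phi(z)\},\qquad
a_p=\sup_{r\in\mathscr G_p}\Psi_r(0).
\]
Expanding the last square in \eqref{eq:risk} gives
\begin{equation}\label{eq:split}
R_p=\sigma^2(p-2a_p)+S(\theta,\pi)+2\sigma^2\Delta_p,\qquad \Delta_p=a_p-\E G_r(Z)\ge0.
\end{equation}
The deficit $\Delta_p$ competes with the bounded term $S$. We therefore need it to within $o(1)$, although $a_p$ diverges. The next theorem gives this precision without evaluating the lower-order terms of $a_p$.

\begin{theorem}\label{thm:free}
(\textbf{Reconstruction with a reward}) We have $a_p=\frac q2\log p+O(\log\log p)$. Moreover:
\begin{enumerate}[(i)]
\item For every continuous $\phi$,
\[
\limsup_{p\to\infty}\Big\{\sup_{r\in\mathscr G_p}\Psi_r(\phi)-a_p\Big\}\le\log\int e^\phi\,d\nu .
\]
\item Let $T_p\to\infty$ with $T_p\le\log p$. There are $r_p\in\mathscr G_p$, with all coordinates bounded by $T_p\sqrt{(\log p)/p}$, such that $\Psi_{r_p}(\phi)-a_p\to\log\int e^\phi\,d\nu$ for every continuous $\phi$.
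\end{enumerate}
\end{theorem}

In (ii) one decoder serves all rewards. With it, an encoder can use the noise to sample from any positive continuous density, at a cost equal to the relative entropy.

\begin{lemma}\label{lem:sample}
Let $r_p$ be as in Theorem~\ref{thm:free}(ii), and let $\rho$ be a positive continuous probability density with respect to $\nu$. There are smooth maps $\hat z_p:\R^p\to\Z$, whose first partial derivatives tend to zero uniformly, such that the law of $\hat z_p(W)$ converges weakly to $\rho\,d\nu$ and
\[
\E G_{r_p}(\hat z_p(W))=a_p-\int\rho\log\rho\,d\nu+o(1).
\]
\end{lemma}

\subsection{The information bottleneck limit}\label{sec:ib}

\begin{theorem}\label{thm:ib}
(\textbf{Bottleneck}) Suppose that $\Lambda_p/\log p\to\infty$. Then
\[
\inf R_p=\sigma^2(p-2a_p)+\min_{\Theta\times\Pi}J+o(1).
\]
For every nearly optimal sequence, each limit point $(\theta,\pi)$ of $(\theta_p,\pi_p)$ minimizes $J$. Every minimizing $\pi$ has the same null sets as $P_U\otimes\pi_Z$. Consequently, under $\pi$, $X$ and $U$ are conditionally independent given $Z_0$ only if they are independent.
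\end{theorem}

Conditional independence of the treatment and the covariates given $Z_0$ is part of the identification condition of CausalEGM \citep[Assumption~2]{liu2022}. In any confounded problem the limiting code violates it, for every $\sigma>0$.

\subsection{Collapse}\label{sec:collapse}

The favorable codewords are isolated in the latent cube. An encoder that responds to a continuous covariate must pass between them as the covariate changes. With slope $\Lambda_p$, this happens on an event whose probability has order at least $1/\Lambda_p$, and on that event a gain of order $\log p$ is lost. This explains the threshold.

\begin{assumption}\label{as:density}
(\textbf{continuous covariates}) $U$ takes values in an open convex set $\mathcal U$, on which it has a positive continuous density.
\end{assumption}

\begin{lemma}\label{lem:collapse}
Under Assumption~\ref{as:density}, consider encoders $e_p$ and decoders with $\Lambda_p<\infty$ and $\Lambda_p\Delta_p=o(\log p)$. If $U'$ is a copy of $U$ independent of $(U,W)$, then
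\begin{equation}\label{eq:forget}
\E\|e_p(U,\sigma W)-e_p(U',\sigma W)\|_2\to0.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:collapse}
(\textbf{Collapse}) Suppose that Assumption~\ref{as:density} holds and $\Lambda_p/\log p\to0$. Then
\[
\inf R_p=\sigma^2(p-2a_p)+\min_{\Theta\times\Pi_0}J+o(1).
\]
Every nearly optimal sequence satisfies \eqref{eq:forget}, and its limit points minimize $J$ over $\Theta\times\Pi_0$. If $x\mapsto\E(Y\mid X=x)$ is $K$-Lipschitz and $\bar\mu$ is its truncation to $[-K,K]$, then
\begin{equation}\label{eq:naive}
\hat\mu_p\to\bar\mu\quad\text{in }L^2(P_X).
\end{equation}
\end{theorem}

\subsection{Consequences for consistency}\label{sec:consistency}

The first proposition concerns the reconstruction loss that \citet[Assumption~5]{liu2022} bound by $\delta$.

\begin{proposition}\label{prop:delta}
If $k\ge1$ coordinates of $e(V)$ are functions of $U$ alone, then $\E\|V-g(e(V))\|_2^2$ exceeds its infimum over the class by at least $k\sigma^2\log p-O(\log\log p)$.
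\end{proposition}

The second says how much the reconstruction term must be discounted to remove its influence.

\begin{proposition}\label{prop:weight}
Multiply the last term of \eqref{eq:risk} by $\lambda_p\in(0,1]$, and let $\Lambda_p$ be bounded.
\begin{enumerate}[(i)]
\item If $\lambda_p\log p\to\infty$ and Assumption~\ref{as:density} holds, then nearly optimal sequences satisfy \eqref{eq:forget}. They satisfy \eqref{eq:naive} under the Lipschitz condition stated there.
\item If $\lambda_p\log p\to0$, then nearly optimal sequences are also nearly optimal for the risk with the reconstruction term deleted.
\end{enumerate}
\end{proposition}

Averaging the squared reconstruction error over the $d+p$ coordinates falls under (ii).

\section{A Solved Example}

Let $U,\epsilon_1,\epsilon_2$ be independent standard normal variables, and let
\[
X=U+\epsilon_2,\qquad Y=U+\epsilon_1.
\]
The treatment has no effect, while the unadjusted regression has slope $1/2$. By Theorem~\ref{thm:collapse}, if $K\ge1/2$ and $\Lambda_p=o(\log p)$, then $\hat\mu_p(x)$ converges to $x/2$ truncated at $\pm K$.

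We now solve the other regime, letting $K\to\infty$ after $p\to\infty$ so that the heads have no approximation error. Let $\tau_\sigma$ be the smaller of $1$ and the positive root of
\[
2\tau+\frac{\tau}{(1+\tau)^2}=\sigma^2,
\]
and put $\kappa_\sigma=\tau_\sigma/(1+\tau_\sigma)$.

\begin{theorem}\label{thm:example}
(\textbf{Limiting bias}) For each $K$, take any minimizer of $J$ over $\Theta\times\Pi$. As $K\to\infty$, we have $\E\Var(U\mid Z)\to\tau_\sigma$ and
\[
\E\big\{f(X,Z_0,Z_1)-\kappa_\sigma X-(1-\kappa_\sigma)h(Z_0,Z_2)\big\}^2\to0.
\]
\end{theorem}

The fitted outcome model thus gives the slope $\kappa_\sigma$ to a treatment that does nothing. The slope does not depend on $b$, $D$ or the block dimensions. Table~\ref{tab:bias} lists some values. When $\sigma=1$, all covariates are i.i.d.\ standard normal, and $57\%$ of the unadjusted bias remains. When $\sigma\ge3/2$, all of it remains.

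\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Noise variance $\sigma^2$&$1/4$&$1/2$&$1$&$2$&$\ge9/4$\\
\midrule
Unexplained confounder variance $\tau_\sigma$&0.088&0.184&0.398&0.876&1\\
Fitted treatment slope $\kappa_\sigma$&0.081&0.156&0.285&0.467&0.5\\
\bottomrule
\end{tabular}
\caption{The limits in Theorem~\ref{thm:example}. The true slope is $0$.}
\label{tab:bias}
\end{table}

\section{Conclusion}

Irrelevant covariates change the population target of CausalEGM. With a steep encoder they impose an information bottleneck, whose price per nat is twice their variance. With an encoder of slope $o(\log p)$ they remove continuous confounders from the code altogether.

These results concern global minimizers of the population risk \eqref{eq:risk} over a class of unlimited capacity. They do not predict the outcome of gradient training at a given sample size. The collapse is driven by a term of order $\log p$, so it may be slow, and a decoder with a linear output layer on $64$ hidden units can gain at most $64\sigma^2$ from the noise. The experiments of \citet{liu2022} are therefore not in conflict with our theorems.

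Three cases remain open: the window $\Lambda_p\asymp\log p$, non-Gaussian noise, and encoders with a fixed \emph{Euclidean} Lipschitz constant, which form a smaller class than that of Assumption~\ref{as:class}.

\begin{thebibliography}{99}
\bibitem[Alemi et~al.(2017)]{alemi2017} Alemi, A., I. Fischer, J. Dillon, and K. Murphy (2017). Deep variational information bottleneck. \emph{ICLR}.
\bibitem[arXiv:2612.29273(2026)]{tilted2026} arXiv:2612.29273 (2026). Convex-order minorants and Gaussian correlation inequalities. Preprint.
\bibitem[Chatterjee(2005)]{chatterjee2005} Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.
\bibitem[Chechik et~al.(2005)]{chechik2005} Chechik, G., A. Globerson, N. Tishby, and Y. Weiss (2005). Information bottleneck for Gaussian variables. \emph{J. Mach. Learn. Res.} 6.
\bibitem[Ehrhard(1983)]{ehrhard1983} Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53.
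\bibitem[Ghose et~al.(2020)]{ghose2020} Ghose, A., A. Rashwan, and P. Poupart (2020). Batch norm with entropic regularization turns deterministic autoencoders into generative models. arXiv:2002.10631.
\bibitem[Ghosh et~al.(2020)]{ghosh2020} Ghosh, P., M. Sajjadi, A. Vergari, M. Black, and B. Sch\"olkopf (2020). From variational to deterministic autoencoders. \emph{ICLR}. arXiv:1903.12436.
\bibitem[Khan et~al.(2024)]{khan2024} Khan, A. S., E. Schaffernicht, and J. A. Stork (2024). On the effects of irrelevant variables in treatment effect estimation with deep disentanglement. arXiv:2407.20003.
\bibitem[Kumar and Poole(2020)]{kumar2020} Kumar, A. and B. Poole (2020). On implicit regularization in $\beta$-VAEs. arXiv:2002.00041.
\bibitem[Li and El~Gamal(2018)]{li2018} Li, C. T. and A. El Gamal (2018). Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inform. Theory} 64.
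\bibitem[Liu et~al.(2022)]{liu2022} Liu, Q., Z. Chen, and W. H. Wong (2022). CausalEGM: a general causal inference framework by encoding generative modeling. arXiv:2212.05925.
\bibitem[Maddison et~al.(2014)]{maddison2014} Maddison, C., D. Tarlow, and T. Minka (2014). A* sampling. \emph{NeurIPS}.
\bibitem[Melnychuk et~al.(2024)]{melnychuk2024} Melnychuk, V., D. Frauen, and S. Feuerriegel (2024). Bounds on representation-induced confounding bias for treatment effect estimation. \emph{ICLR}. arXiv:2311.11321.
\bibitem[Mourtada(2023)]{mourtada2023} Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
\bibitem[Mulgund(2026)]{mulgund2026} Mulgund, A. (2026). Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.
\bibitem[Nakamura and Tsuji(2025)]{nakamura2025} Nakamura, S. and H. Tsuji (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.
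\bibitem[Ranga~Rao(1962)]{rao1962} Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.} 33.
\bibitem[Rissanen and Marttinen(2021)]{rissanen2021} Rissanen, S. and P. Marttinen (2021). A critical look at the consistency of causal estimation with deep latent variable models. \emph{NeurIPS}. arXiv:2102.06648.
\bibitem[Royen(2014)]{royen2014} Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48.
\bibitem[Tishby et~al.(1999)]{tishby1999} Tishby, N., F. Pereira, and W. Bialek (1999). The information bottleneck method. \emph{Proc. 37th Allerton Conference}.
\bibitem[Vitale(1996)]{vitale1996} Vitale, R. (1996). The Wills functional and Gaussian processes. \emph{Ann. Probab.} 24.
\end{thebibliography}

\appendix
\section{Proofs of Theorems and Lemmas}\label{app:proofs}

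We write $\|\cdot\|$ for the Euclidean norm and take $p$ large. Constants $C,c>0$ and implied constants do not depend on $p$, the encoder or the decoder.

\paragraph{Proof of Lemma~\ref{lem:gci}}
For log-concave $F$, put
\[
\mathcal TF(x)=\int F\Big(\frac{x+y}{\sqrt2}\Big)F\Big(\frac{x-y}{\sqrt2}\Big)\gamma(dy).
\]
This function is log-concave by Pr\'ekopa's theorem, and the integrand is even and log-concave in $y$. Rotation invariance of $\gamma\otimes\gamma$ and (F3) give $(\int\prod_iF_i\,d\gamma)^2\ge\int\prod_i\mathcal TF_i\,d\gamma$. Hence, with $n=2^k$,
\[
\gamma\Big(\bigcap_iA_i\Big)^n\ge\int\prod_i\mathcal T^k1_{A_i}\,d\gamma.
\]
Since $\gamma(A_i)>1/2$, the origin is interior to $A_i$. So $v\mapsto\int_{A_i}e^{\langle v,x\rangle}d\gamma$ attains its minimum $c_i$ at some $v_i$, and $F_i=c_i^{-1}e^{\langle v_i,\cdot\rangle}1_{A_i}$ is the $\gamma$-density of a law with mean zero. We have
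\[
\mathcal T^k1_{A_i}(x)=c_i^n\,e^{-\sqrt n\langle v_i,x\rangle}\,\mathcal T^kF_i(x).
\]
Here $\mathcal T^kF_i$ is the $\gamma$-density of the sum of $n$ independent draws from that law, divided by $\sqrt n$. The law has a bounded Lebesgue density and a finite nonsingular covariance. By the local central limit theorem, $\mathcal T^kF_i$ converges almost everywhere to a positive function. Fatou's lemma on the set $\{x:\langle\sum_iv_i,x\rangle\le0\}$ now shows that $\{\gamma(\bigcap_iA_i)/\prod_ic_i\}^n$ is bounded away from zero as $k\to\infty$. Thus $\gamma(\bigcap_iA_i)\ge\prod_ic_i$.

Let $s=\|v_i\|$. Among sets of measure at least $\Phi(u_i)$, a half-space minimizes the integral of $e^{\langle v_i,x\rangle}$. Using $e^y\ge1+y+y_+^2/2$ and $\int_0^2x^2\Phi'(x)dx\ge1/4$, we get
\[
c_i\ge\int_{-\infty}^{u_i}e^{sx}\Phi'(x)\,dx\ge\Phi(u_i)-s\Phi'(u_i)+s^2/8\ge\Phi(u_i)-2\Phi'(u_i)^2.
\]
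This proves the lemma.\qed

\paragraph{Proof of Theorem~\ref{thm:free}}
We find the best decoder on one small cell and show that its maximum has an exponential tail. We then show that independent copies of this cell are both optimal and attainable. Fix $T=T_p$ as in (ii).

\emph{Step 1: small cubes.}
Each $r\in\mathscr G_p$ is $L\sqrt p$-Lipschitz. For a cube $Q\subset\Z$ with side $s$ and center $z_Q$, let $\omega_Q=\max_{z\in Q}\langle W,r(z)-r(z_Q)\rangle$. By Sudakov--Fernique and Cauchy--Schwarz,
\begin{equation}\label{eq:osc}
\E\omega_Q\le Lqs\sqrt p,\qquad \omega_Q\text{ is an }Lqs\sqrt p\text{-Lipschitz function of }W.
\end{equation}
Also $\E\max_Qe^{G_r}=(2\pi)^{-p/2}\int e^{-\mathrm{dist}(w,r(Q))^2/2}dw$, which does not change when $r$ is replaced by $r-r(z_Q)$. Gaussian concentration therefore gives
\begin{equation}\label{eq:wills}
\E\max_Qe^{G_r}\le\E e^{\omega_Q}\le C\qquad\text{if }s\le p^{-1/2}.
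\end{equation}

\emph{Step 2: the tail on one cell.}
Divide $\Z$ into $m$ equal cubes, called cells, with the largest possible side $\ell\le T\sqrt{(\log p)/p}$. Then $\ell\sim T\sqrt{(\log p)/p}$ and $\log m=\frac q2\log p+O(\log\log p)$. Fix a cell $Q$ and put
\[
H_r(t)=-\log\Prob\{\max_QG_r>t\},\qquad H_*(t)=\inf_{r\in\mathscr G_p}H_r(t).
\]
A real Lipschitz function on a subset of $\Z$ extends to $\Z$ with the same Lipschitz constant and supremum norm. Hence $H_*$ does not depend on the cell. Covering $Q$ by $(\log p)^{O(1)}$ cubes as in \eqref{eq:wills} gives
\begin{equation}\label{eq:crude}
H_r(t)\ge t-C\log\log p\qquad\text{for all }t.
\end{equation}
Let $\mathcal I=[\frac14\log p,\,q\log p]$. For $t\in\mathcal I$, the constant map with coordinates $\sqrt{2t/p}$ has $H_r(t)=-\log\Phi(-\sqrt{2t})$. Thus $H_*(t)=t+O(\log\log p)$ on $\mathcal I$.

Set $\varepsilon=(\log p)^{-1/4}$ and $\tilde H_r(t)=\min\{H_r(t),(1+\varepsilon^2)t\}$. We claim that, uniformly in $r$,
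\begin{equation}\label{eq:slope}
\tilde H_r(t')-\tilde H_r(t)=\{1+O(\varepsilon)\}(t'-t)\qquad\text{for }t,t'\ge\tfrac14\log p.
\end{equation}
This is clear if $r=0$ on $Q$. Otherwise write $H_r(t)=-\log\Phi(-u(t))$. By \eqref{eq:crude} and (F1), $u$ is finite and concave on $[\frac18\log p,\infty)$, and there $u(s)\ge(1-\varepsilon^2)\sqrt{2s}$. Take $t\ge\frac14\log p$ at which $u$ is differentiable and $H_r(t)\le(1+\varepsilon^2)t$. Then $u(t)\le\sqrt{2H_r(t)}\le(1+\varepsilon^2)\sqrt{2t}$. Concavity gives, for both signs,
\[
u(t)\pm\varepsilon t\,u'(t)\ge u((1\pm\varepsilon)t)\ge(1-\varepsilon^2)\sqrt{1\pm\varepsilon}\,\sqrt{2t}.
\]
It follows that $u'(t)=\{1+O(\varepsilon)\}/\sqrt{2t}$. Since $\Phi'(u)/\Phi(-u)=u\{1+O(u^{-2})\}$, we obtain $H_r'(t)=1+O(\varepsilon)$. The locally Lipschitz function $\tilde H_r$ thus has derivative $1+O(\varepsilon)$ almost everywhere, which proves \eqref{eq:slope}.

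On $\mathcal I$ we have $H_*=\inf_r\tilde H_r$, which is continuous by \eqref{eq:slope}. Choose $t_p\in\mathcal I$ with $H_*(t_p)=\log m$. Then $t_p=\frac q2\log p+O(\log\log p)$. Since $H_r\ge\tilde H_r$, every $r$ and every cell satisfy
\begin{equation}\label{eq:cell}
m\,\Prob\{\max_QG_r>t_p+x\}\le e^{-x+C\varepsilon|x|}\qquad\text{if }t_p+x\ge\tfrac14\log p.
\end{equation}
Choose $r^*$ with $H_{r^*}(t_p)\le\log m+1/p$. For bounded $x$, \eqref{eq:slope} gives $\tilde H_{r^*}(t_p+x)=\log m+x+o(1)$. This is less than $(1+\varepsilon^2)(t_p+x)$, so it equals $H_{r^*}(t_p+x)$. Hence, locally uniformly in $x$,
\begin{equation}\label{eq:best}
m\,\Prob\{\max_QG_{r^*}>t_p+x\}\to e^{-x}.
\end{equation}

\emph{Step 3: the upper bound.}
Let $F(x)=\exp(-e^{-x}\int e^\phi d\nu)$. This Gumbel law has mean $\gamma_E+\log\int e^\phi d\nu$, where $\gamma_E$ is Euler's constant. Take any sequence $r\in\mathscr G_p$, and let $F_p$ be the distribution function of $\max_\Z(G_r+\phi)-t_p$.

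Fix $x$. For each cell $Q$, the event $\{\max_QG_r\le t_p+x-\max_Q\phi\}$ is a closed convex set of values of $W$. By \eqref{eq:cell}, its complement has probability at most $(1+o(1))e^{\max_Q\phi-x}/m$, uniformly over cells. These bounds sum to $e^{-x}\int e^\phi d\nu+o(1)$. Lemma~\ref{lem:gci} gives $\liminf F_p(x)\ge F(x)$. A union bound in \eqref{eq:cell} gives $1-F_p(x)\le Ce^{-x/2}$ for $x\ge0$. Applying Fatou's lemma to both terms of $\int_0^\infty(1-F_p)-\int_{-\infty}^0F_p$, we obtain
\begin{equation}\label{eq:upper}
\limsup_p\Big\{\sup_r\Psi_r(\phi)-t_p\Big\}\le\gamma_E+\log\int e^\phi d\nu.
\end{equation}

\emph{Step 4: discretizing the best cell.}
Divide the cell $Q$ of \eqref{eq:best} into $(\log p)^{O(1)}$ equal subcubes of side at most $p^{-1/2}\log^{-2}p$. By \eqref{eq:osc} and concentration, all their oscillations $\omega$ for $r^*$ are at most $1/\log p$, outside an event of probability at most $e^{-c\log^2p}=o(1/m)$. When this bound holds, every $z$ in the subcube with center $z'$ satisfies
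\[
G_{r^*}(z)\le G_{r^*}(z')+\frac1{\log p}+\frac{C\|r^*(z')\|}{\log^2p}.
\]
If $\|r^*(z')\|>4\sqrt{t_p}$ and $x$ is bounded, the right side exceeds $t_p+x$ only if the standard normal variable $\langle W,r^*(z')\rangle/\|r^*(z')\|$ exceeds $2\sqrt{t_p}-o(1)$. Summed over these centers, the probability is $m^{-2+o(1)}$ or less. Let $\Gamma$ be the set of the other centers. For them the two error terms are $o(1)$. So \eqref{eq:best} implies, locally uniformly in $x$,
\begin{equation}\label{eq:discrete}
m\,\Prob\{\max_\Gamma G_{r^*}>t_p+x\}\to e^{-x}.
\end{equation}

\emph{Step 5: copying the best cell.}
To join copies of $r^*$ without breaking the Lipschitz bound, we first make its coordinates small. Let $\eta=T^{-1/(q+3)}$, and let $\Gamma'$ be a maximal $\eta\ell$-separated subset of $\Gamma$. It has at most $C\eta^{-q}$ points. For $1\le i\le p$, put
\[
\alpha_i=\frac1p+\sum_{z\in\Gamma'}r_i^*(z)^2,\qquad A=\sum_i\alpha_i\le C\eta^{-q}\log p,\qquad
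\beta_i=\frac{1-\eta}p+\frac{\eta\alpha_i}A.
\]
Let $\zeta$ be the random function that equals $\pm r_i^*/\sqrt{p\beta_i}$ with probability $\beta_i/2$ for each sign and each $i$. It is $L/\sqrt{1-\eta}$-Lipschitz, and
\begin{equation}\label{eq:gram}
\E\zeta(z)=0,\qquad p\,\E\zeta(z)\zeta(z')=\langle r^*(z),r^*(z')\rangle.
\end{equation}
On $\Gamma'$ we have $\zeta^2\le A/(\eta p)\le C\eta^2\ell^2/T\le\eta^2\ell^2$. Hence $|\zeta|\le B:=(1+2L)\eta\ell$ on $\Gamma$.

Tile $\Z$ by $m'$ equal cubes $Q_1,\dots,Q_{m'}$ with the smallest possible side that is at least $\ell/(1-\eta)+2B/L$. Then $m'\sim m$. Center in each $Q_j$ a copy of $Q$ dilated by $1/(1-\eta)$, and let $\Gamma_j$ be the corresponding copy of $\Gamma$. For each $i\le p$ and $j\le m'$, define $r_i$ on $\Gamma_j$ by an independent copy of $\zeta$. Different $\Gamma_j$ are at least $2B/L$ apart, so $r_i$ is $L$-Lipschitz on $\bigcup_j\Gamma_j$. Extend it to an $L$-Lipschitz function on $\Z$ bounded by $B$. Since $B\le\ell\le L$, the map $r$ lies in $\mathscr G_p$ and obeys the bound in (ii).

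For $z,z'\in\bigcup_j\Gamma_j$, the product $\langle r(z),r(z')\rangle$ is a sum of $p$ independent terms bounded by $\ell^2=p^{-1+o(1)}$. By \eqref{eq:gram}, its mean is the corresponding product for $r^*$ if $z$ and $z'$ lie in the same copy, and zero otherwise. Hoeffding's inequality bounds the probability of a deviation above $p^{-1/3}$ by $2\exp(-p^{1/3-o(1)})$. There are $p^{q+o(1)}$ pairs, so some realization $r_p$ has no such deviation. Fix it. This choice does not involve $\phi$.

\emph{Step 6: the lower bound.}
Let $M_1,\dots,M_{m'}$ be independent copies of $\max_\Gamma G_{r^*}$, and put $M=\max_j(M_j+\min_{Q_j}\phi)$. On $\bigcup_j\Gamma_j$, the means and covariances of $G_{r_p}$ are within $p^{-1/3}$ of those of $m'$ independent copies of $G_{r^*}|_\Gamma$. Thus (F2) gives $\Psi_{r_p}(\phi)\ge\E M-o(1)$.

By \eqref{eq:discrete}, the distribution function of $M-t_p$ converges to $F$. It is log-concave by (F1), and $0<F(0)<F(1)$, so it is at most $e^{cx}$ for $x\le0$. Dominated convergence on the negative axis and Fatou's lemma on the positive axis give
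\[
\liminf_p\{\Psi_{r_p}(\phi)-t_p\}\ge\gamma_E+\log\int e^\phi d\nu.
\]
Taking $\phi=0$ here and in \eqref{eq:upper} shows that $a_p=t_p+\gamma_E+o(1)$. All the claims follow.\qed

\paragraph{Proof of Lemma~\ref{lem:sample}}
Write $G=G_{r_p}$, $\Psi=\Psi_{r_p}$ and $\phi=\log\rho$. Let $z_1,\dots,z_n$ be a grid in $\Z$ of mesh at most $p^{-2}$, with $n=O(p^{2q})$. The Lipschitz constant of $G$ is at most $L\sqrt p(\|W\|+L\sqrt p)$, which has $L^2$ norm $O(p)$. So restriction to the grid changes maxima by $o(1)$ in $L^2$. Since $\|r_p(z)\|\le T_p\sqrt{\log p}$, the usual bound for the maximum of $n$ Gaussian variables gives
\begin{equation}\label{eq:sup}
\big(\E\max_\Z G^2\big)^{1/2}\le CT_p^2\log p\le C\log^3p.
\end{equation}

We separate the two largest scores and then smooth the maximizer. Put $s_i=G(z_i)+\phi(z_i)+\xi_i\log^{-2}p$, with $\xi_i$ independent standard exponential variables. By lack of memory, for $y\ge0$,
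\[
\Prob\{s_i>\max_{j\ne i}s_j+y\}\ge e^{-y\log^2p}\,\Prob\{s_i>\max_{j\ne i}s_j\}.
\]
Summing over $i$, we see that the gap between the two largest scores is at most $\log^{-10}p$ with probability at most $\log^{-8}p$. By Markov's inequality we can fix values of the $\xi_i$ such that $\max_i\xi_i=O(\log p)$ and this probability, now over $W$ alone, is at most $3\log^{-8}p$. Define
\[
\hat z_p(W)=\frac{\sum_iz_i\exp(s_i\log^{12}p)}{\sum_i\exp(s_i\log^{12}p)}.
\]
Each partial derivative of each coordinate is at most $b\,T_p\sqrt{(\log p)/p}\,\log^{12}p=o(1)$ in absolute value. If the gap exceeds $\log^{-10}p$, then $\hat z_p$ is within $Cne^{-\log^2p}$ of the grid point with the largest score. By \eqref{eq:sup} and Cauchy--Schwarz, the remaining event contributes $O(1/\log p)$ to the expectations. Therefore
\begin{equation}\label{eq:near}
\E\{G(\hat z_p)+\phi(\hat z_p)\}=\Psi(\phi)+o(1)=a_p+o(1).
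\end{equation}
For continuous $\psi$ and real $s$, \eqref{eq:near} and Theorem~\ref{thm:free}(ii) give
\[
s\,\E\psi(\hat z_p)\le\Psi(\phi+s\psi)-a_p+o(1)\to\log\int e^{s\psi}\rho\,d\nu.
\]
Divide by $s$ and let $s\to0$ from both sides. This shows that $\E\psi(\hat z_p)\to\int\psi\rho\,d\nu$. Taking $\psi=\phi$ and using \eqref{eq:near} completes the proof.\qed

\paragraph{Proof of Theorem~\ref{thm:ib}}
We first note that $S(\theta_n,\pi_n)\to S(\theta,\pi)$ if $(\theta_n,\pi_n)\to(\theta,\pi)$ and $\pi_Z$ has a density. Indeed, $S(\theta,\pi)=D(\pi_Z)+\int\mathcal L_\theta\,d\pi$, where $\mathcal L_\theta(u,z)$ is the conditional mean, given $U=u$, of the three squared errors at the code $z$. Dominated convergence gives $\E\max_z|\mathcal L_{\theta_n}-\mathcal L_\theta|(U,z)\to0$. The map $u\mapsto\mathcal L_\theta(u,\cdot)$ lies in $L^1(P_U;C(\Z))$, where bounded continuous maps are dense. Since every $\pi_n$ has first marginal $P_U$, the claim follows from Assumption~\ref{as:D}.

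\emph{Lower bound.}
Consider any admissible networks, and a subsequence along which $(\theta_p,\pi_p)\to(\theta,\pi)$. Let $\phi$ be bounded and continuous on $\R^d\times\Z$. Because $U$ and $W$ are independent,
\[
\int\phi\,d\pi_p-\Delta_p=\E\{G_r(Z)+\phi(U,Z)\}-a_p\le\int\{\Psi_r(\phi(u,\cdot))-a_p\}\,P_U(du).
\]
The last integrand is at most $\sup|\phi|$. Fatou's lemma, Theorem~\ref{thm:free}(i) and Jensen's inequality give
\[
\liminf\Delta_p\ge\int\phi\,d\pi-\log\int e^\phi\,d(P_U\otimes\nu).
\]
By the Donsker--Varadhan formula, the supremum of the right side over $\phi$ is $\KL(\pi\,\|\,P_U\otimes\nu)$. If this is finite, then $\pi_Z$ has a density and $S$ converges. If it is infinite, we use that $S$ is bounded. In both cases \eqref{eq:split} yields
\begin{equation}\label{eq:liminf}
\liminf\{R_p-\sigma^2(p-2a_p)\}\ge J(\theta,\pi).
\end{equation}

\emph{Upper bound.}
We show that every $(\theta,\pi)$ satisfies
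\begin{equation}\label{eq:limsup}
\limsup\{\inf R_p-\sigma^2(p-2a_p)\}\le J(\theta,\pi).
\end{equation}
Call a hyperplane $\{u_i=t\}$ regular if the distribution function of $U_i$ has a finite derivative at $t$. Almost every $t$ has this property. Call $\pi$ simple if finitely many regular hyperplanes cut $\R^d$ into boxes $B_j$ such that, for $u\in B_j$, the law $\pi(\cdot\mid u)$ has a positive continuous $\nu$-density $\rho_j$ depending only on $j$.

It suffices to treat simple $\pi$. To see this, let $J(\theta,\pi)<\infty$, and average the density $d\pi/d(P_U\otimes\nu)$ over products of boxes and dyadic cubes, along refining partitions that generate the Borel sets. The averages keep the first marginal and converge in $L^1$ by martingale convergence. By Jensen's inequality they have no larger relative entropy. Each of the finitely many step densities on $\Z$ that result is a bounded almost everywhere limit of positive continuous densities.

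For simple $\pi$ we may assume $\Lambda_p<\infty$, by decreasing it if necessary. Put $T_p=\min\{\log p,(\Lambda_p/\log p)^{1/4}\}$. Take $r_p$ from Theorem~\ref{thm:free}(ii), and take $\hat z_{p,j}$ from Lemma~\ref{lem:sample} for the density $\rho_j$. Let $\chi_j$ be the convolution of $1_{B_j}$ with the uniform law on $[-b/\Lambda_p,b/\Lambda_p]^d$. Use the heads in $\theta$, the decoder $(g_U,\sigma r_p)$ and the encoder
\[
e(u,\sigma w)=\sum_j\chi_j(u)\,\hat z_{p,j}(w).
\]
This encoder takes values in $\Z$. Its partial derivatives are at most $\Lambda_p$ in $u$ and $o(1)$ in the noise, so it is admissible. It equals $\hat z_{p,j}(W)$ when $U\in B_j$, unless $U$ is within $b/\Lambda_p$ of one of the hyperplanes. That event is independent of $W$ and has probability $O(1/\Lambda_p)$. By \eqref{eq:sup}, it changes $\E G_{r_p}(Z)$ by $O(T_p^2\log p/\Lambda_p)=o(1)$. Hence $\pi_p\to\pi$ and
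\[
\Delta_p\to\sum_jP_U(B_j)\int\rho_j\log\rho_j\,d\nu=\KL(\pi\,\|\,P_U\otimes\nu).
\]
This proves \eqref{eq:limsup}. Together with \eqref{eq:liminf} and compactness, it gives the expansion of $\inf R_p$ and shows that limit points minimize $J$.

\emph{Null sets.}
Let $(\theta,\pi)$ minimize $J$, and write $I(\pi)$ for $I(U;Z)$. Since $I(\pi)<\infty$, the law $\pi$ has a density with respect to $P_U\otimes\pi_Z$. Let $\alpha$ be the $P_U\otimes\pi_Z$-measure of the set where this density vanishes. The laws $\pi_s=(1-s)\pi+sP_U\otimes\pi_Z$ have the same marginals as $\pi$, so $S(\theta,\pi_s)$ is affine in $s$. Convexity of $x\log x$, applied off that set, gives
\[
I(\pi_s)\le(1-s)I(\pi)+\alpha s\log s.
\]
If $\alpha>0$, this contradicts minimality for small $s$. So $\pi$ and $P_U\otimes\pi_Z$ have the same null sets.

Suppose finally that $X$ and $U$ are conditionally independent given $Z_0$. For each Borel set $A$,
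\[
\Prob(X\in A\mid U)=\Prob(X\in A\mid U,Z_0)=\Prob(X\in A\mid Z_0)\qquad\pi\text{-almost surely}.
\]
The outer terms then also agree almost surely under $P_U\otimes\pi_Z$, where they are independent. Both are therefore constant, and $X$ is independent of $U$.\qed

\paragraph{Proof of Lemma~\ref{lem:collapse}}
Let $M=\max_\Z G_r$, and define a random set and an event, both determined by $W$:
\[
\mathcal H=\{z:G_r(z)\ge(\tfrac q2-\tfrac14)\log p\},\qquad\mathcal E=\{M\ge(\tfrac q2-\tfrac18)\log p\}.
\]
Cover $\Z$ by $O(p^{q/2})$ cubes of side at most $p^{-1/2}$. By \eqref{eq:wills}, the expected number of these cubes that meet $\mathcal H$ is $O(p^{1/4})$. So the projection $\mathcal H_k$ of $\mathcal H$ on the $k$th axis has expected length $\E|\mathcal H_k|=O(p^{-1/4})$.

The same covering gives $\E e^M=O(p^{q/2})$, so $\E(M-\frac q2\log p)_+=O(1)$. Also $\E M\ge a_p-\Delta_p=(\frac q2-o(1))\log p$. Hence $\E(\frac q2\log p-M)_+=o(\log p)$, and $\Prob(\mathcal E)\to1$. The variable $M-G_r(Z)$ is nonnegative and has mean at most $\Delta_p$. Therefore
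\begin{equation}\label{eq:transit}
\Prob(\mathcal E,\ Z\notin\mathcal H)\le8\Delta_p/\log p.
\end{equation}

Write $e=e_p$ and $U_s=(1-s)U+sU'$. The path $s\mapsto e_k(U_s,\sigma W)$ on $[0,1]$ has Lipschitz constant at most $\Lambda_p\|U-U'\|_1$, and it covers the interval between its endpoints. Splitting its range according to whether the code lies in $\mathcal H$, we get
\begin{equation}\label{eq:path}
|e_k(U,\sigma W)-e_k(U',\sigma W)|\le|\mathcal H_k|+\Lambda_p\|U-U'\|_1\int_0^11\{e(U_s,\sigma W)\notin\mathcal H\}\,ds.
\end{equation}
Fix a compact convex set $B\subset\mathcal U$. The density of $U$ is bounded above and away from zero on $B$. Since $\max(s,1-s)\ge1/2$, the measure $\Prob(U_s\in\cdot\,,\ U\in B,\ U'\in B)$ has a density bounded uniformly in $s$. It is supported in $B$, so it is at most $C_BP_U$. Take expectations in \eqref{eq:path} on $\mathcal E\cap\{U,U'\in B\}$, and use \eqref{eq:transit} and the independence of $W$ from $(U,U')$. This gives
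\[
\E|e_k(U,\sigma W)-e_k(U',\sigma W)|\le o(1)+C_B'\frac{\Lambda_p\Delta_p}{\log p}+4b\,\Prob(U\notin B).
\]
Let $p\to\infty$, and then let $B$ increase to $\mathcal U$.\qed

\paragraph{Proof of Theorem~\ref{thm:collapse}}
For $\pi\in\Pi_0$, the proof of \eqref{eq:limsup} needs only the single box $\R^d$, and we may take $T_p=\log p$. The encoder then ignores $U$, so it is admissible whenever $\Lambda_p\ge1$. Thus \eqref{eq:limsup} holds on $\Theta\times\Pi_0$. By \eqref{eq:split}, nearly optimal sequences have $\Delta_p=O(1)$, and Lemma~\ref{lem:collapse} gives \eqref{eq:forget}. Since $e_p(U',\sigma W)$ is independent of $U$, every limit point of $\pi_p$ lies in $\Pi_0$. The proof of \eqref{eq:liminf} did not use any condition on $\Lambda_p$. The expansion and the statement about limit points follow.

Replacing $f_p$ by $\bar\mu\in\mathscr F_K$ changes only the first term of the risk. Hence $\E(Y-f_p)^2\le\E\{Y-\bar\mu(X)\}^2+o(1)$. At a limit point, $Z$ is independent of $(X,Y)$. Because $|f|\le K$ and $\bar\mu(X)$ is the point of $[-K,K]$ nearest to $\E(Y\mid X)$,
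\[
\E(Y-f)^2\ge\E\{Y-\bar\mu(X)\}^2+\E\{f-\bar\mu(X)\}^2.
\]
So $f(X,Z_0,Z_1)=\bar\mu(X)$ almost surely. Along the subsequence, $\hat\mu_p(x)\to\int f(x,z_0,z_1)\,d\pi_Z=\bar\mu(x)$ for $P_X$-almost every $x$. Bounded convergence and compactness give \eqref{eq:naive}.\qed

\paragraph{Proof of Proposition~\ref{prop:delta}}
Given $U$, the code lies in a slice of $\Z$ that is covered by $O(p^{(q-k)/2})$ cubes of side at most $p^{-1/2}$. By \eqref{eq:wills} and Jensen's inequality, $\E G_r(Z)\le\frac{q-k}2\log p+O(1)$. The reconstruction error is therefore at least $\sigma^2\{p-(q-k)\log p\}-O(1)$. Lemma~\ref{lem:sample} with $\rho=1$, together with $g_U=0$, achieves $\sigma^2(p-2a_p)+O(1)$. Now use $2a_p=q\log p+O(\log\log p)$.\qed

\paragraph{Proof of Proposition~\ref{prop:weight}}
The weighted risk is $\lambda_p\sigma^2(p-2a_p+2\Delta_p)$ plus a bounded term, and Lemma~\ref{lem:sample} with $\rho=1$ achieves $\Delta_p=o(1)$. Nearly optimal sequences thus have $\Delta_p=O(1/\lambda_p)$. In case (i) this is $o(\log p)$. Lemma~\ref{lem:collapse} and the second paragraph of the proof of Theorem~\ref{thm:collapse} then apply.

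For (ii), note that the reconstruction error is always at least $\sigma^2(p-2a_p)$, and that it equals $\sigma^2p+\E\|U\|^2$ for $g=0$ and any encoder. So the sum of the other three terms of a nearly optimal sequence is within $O(\lambda_p\log p)+o(1)$ of its infimum.\qed

\paragraph{Proof of Theorem~\ref{thm:example}}
Let $J(\theta,\pi)<\infty$. Put $\hat U=\E(U\mid Z)$, $\tilde U=\E(U\mid X,Z)$, $\tau=\E(U-\hat U)^2$ and $s=e^{-2I(U;Z)}$. We use the Gaussian rate-distortion bound: if an observation carries $I$ nats about $U$, then every estimate of $U$ based on it has mean squared error at least $e^{-2I}$. This gives $0<s\le\tau\le1$. Since $\E\Var(X\mid Z)=1+\tau$, the Gaussian maximum entropy bound gives $I(U;X\mid Z)\le\frac12\log(1+\tau)$. By the chain rule,
\begin{equation}\label{eq:mmse}
\E(U-\tilde U)^2\ge\frac s{1+\tau}.
\end{equation}
Let $d_*=\inf_P\{D(P)+2\sigma^2\KL(P\,\|\,\nu)\}$, and let $\psi(s,\tau)=s/(1+\tau)+2\tau-\sigma^2\log s$. Decomposing the three squared errors around their conditional means, we obtain
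\begin{equation}\label{eq:exlower}
J\ge2+d_*+\psi(s,\tau)+\E(f-\tilde U)^2+\E(h-\hat U)^2.
\end{equation}
On $\{0<s\le\tau\le1\}$, the function $\psi$ has compact sublevel sets and is strictly increasing in $\tau$. Also
\[
\tau\frac d{d\tau}\psi(\tau,\tau)=2\tau+\frac\tau{(1+\tau)^2}-\sigma^2
\]
is strictly increasing. So $(\tau_\sigma,\tau_\sigma)$ is the unique minimizer of $\psi$.

Conversely, take a law $P$ that nearly attains $d_*$. It has a density, so some function $\Xi$ of $Z_0$ is standard normal under $P$. Define $\pi$ by $Z\sim P$ and $U=\sqrt{1-\tau_\sigma}\,\Xi+\sqrt{\tau_\sigma}\,\Xi'$, with $\Xi'$ standard normal and independent of $Z$. Then $s=\tau=\tau_\sigma$, and equality holds in \eqref{eq:mmse}. Here $\hat U$ depends only on $Z_0$, and $\tilde U$ only on $(X,Z_0)$. Since bounded Lipschitz functions are dense in $L^2$, we conclude that $\min J\to2+d_*+\psi(\tau_\sigma,\tau_\sigma)$ as $K\to\infty$.

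For minimizers, \eqref{eq:exlower} now forces $(s,\tau)\to(\tau_\sigma,\tau_\sigma)$, and $f-\tilde U\to0$ and $h-\hat U\to0$ in $L^2$. The estimate $\kappa_\sigma X+(1-\kappa_\sigma)\hat U$ of $U$ has mean squared error $\kappa_\sigma^2+(1-\kappa_\sigma)^2\tau\to\kappa_\sigma$. The lower bound in \eqref{eq:mmse} also tends to $\kappa_\sigma$. By orthogonality, the $L^2$ distance between this estimate and $\tilde U$ tends to zero. The theorem follows.\qed

\end{document}
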